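# The Size of the Test Set in Permutation Tests for Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier is often assessed by averaging its test error over many splits of $l$ examples into $N$ training and $K$ test examples, and calibrating the average by permuting the labels. We determine how small a p-value this procedure can guarantee. Suppose that all splits are used, without stratification, and that the averaged error is at most a fixed number strictly between zero and the proportion of the smaller class. If $K\to\infty$ and $N/\log K\to\infty$, the largest p-value over all data sets and deterministic algorithms is

$$\exp\left(-KD-(1+o(1))\sqrt{v\,\frac{KN}{l}\log\frac{Kl}{N}}\right),$$

with explicit constants $D$ and $v$. One split already gives the first term, so the second is the entire guaranteed gain from averaging. Selecting the best of exponentially many noise features attains both terms. We derive a worst-case rule for choosing the training set size. We also give balanced data in dimension $l$ on which a linear support vector machine has exponent $O(K\log(l/K))$.

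**Keywords:** Classification, Permutation testing, Cross-validation, Large deviations, Random coding.

## 1. Introduction

Imaging and gene expression studies typically have many more features than examples, so a low cross-validation error can occur by chance. Golland, Liang, Mukherjee and Panchenko (2005) study a permutation test that guards against this. They hold out $K$ examples, train on the other $N$, average the test error over many splits, and compare the result with its values on permuted labels.

In their experiments the p-value first falls as $N$ grows and then rises as the test set becomes small. They recommend at least ten test examples, and suggest that the best $N$ may change little as more data are collected. Their first open problem asks for a rigorous formulation of this trade-off.

It is not obvious that $K$ should matter, since over all splits every example is tested. If averaging made all $l$ examples count, an error below chance would have a p-value exponentially small in $l$. At the other extreme, averaging might guarantee nothing beyond a single split.

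We show that neither extreme is correct. For large $K$ and $N\gg\log K$, and a fixed positive error level below chance, averaging over all splits improves the single-split guarantee for every algorithm. When $K\le N$, the improvement in the logarithm of the p-value is of order $\sqrt{K\log K}$. An empirical risk minimizer shows that neither this order nor its constant can be improved.

Section 2 defines the procedure and states the main result. Section 3 constructs the examples and draws conclusions about the choice of the split. Section 4 proves the bound for all algorithms, and a stronger bound for classes of low complexity. Section 5 lists open problems.

### 1.1 Related work and some history

A convexity argument of Hoeffding (1963) shows that averaging over splits cannot increase exponential moments. This is the source of the first term of our bound. Blum et al. (1999) showed that cross-validation with more than two folds, short of leave-one-out, strictly improves on a hold-out set, without quantifying the gain. Kearns and Ron (1999) gave bounds and counterexamples for the leave-one-out error. Cornec (2010) gave tail bounds for empirical risk minimizers under more general splitting schemes.

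Recent lower bounds concern second moments. Nachum et al. (2025, 2026) study the mean squared error of cross-validation, and exhibit rules for which it has the same order as that of one fold. Two further preprints (arXiv:2612.41595, arXiv:2612.42377) prove sharp variance bounds attained by parity rules. Second moments do not determine the small tail probabilities considered here. As far as we know, both the second term of Theorem 1 and its attainment by an empirical risk minimizer are new.

Pahikkala et al. (2024) connected the null distribution of leave-pair-out cross-validation with error-detecting codes. We also treat the labelings with small error as a code, and we borrow several ideas from coding and complexity theory:

- Our main example uses the random codes of Shannon (1959).
- The constant $v$ is a dispersion, as in Polyanskiy et al. (2010).
- The entropy decomposition in Lemma 7 is the area theorem for erasures (Ashikhmin et al., 2004).
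- Lemma 8 begins with an agreement argument of the kind used in direct product testing (Dinur and Steurer, 2014).

Kochman et al. (2020) prove a square-root converse, without the logarithm, for an analogous problem about average distortion in source-channel coding.

## 2. Permutation Tests with Repeated Splits

Fix observations $\mathbf x_1,\dots,\mathbf x_l$. Let $\Omega$ be the set of label vectors $y\in\{-1,1\}^l$ with exactly $\rho l$ positive entries, where $0<\rho\le1/2$. A random permutation of the labels is uniform on $\Omega$.

Let $l=N+K$ with $N,K\ge1$, and let the test set $H$ be a uniform $K$-subset of $\{1,\dots,l\}$. A deterministic algorithm trained outside $H$ produces guesses $g_i(H)\in\{-1,1\}$ for $i\in H$. We assume only that these depend on the labels through the restriction $y_{H^c}$. The statistic and its permutation distribution are

$$\mathcal T(y)=\mathbb E_H\,\frac1K\sum_{i\in H}I(g_i(H)\ne y_i),\qquad p(\tau)=\frac{|\{y\in\Omega:\mathcal T(y)\le\tau\}|}{|\Omega|}.$$

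An observed error $\tau$ has p-value $p(\tau)$.

Let $h$ be the binary entropy function, with natural logarithms. For $0<\tau<\rho$, let $P$ be the law of a pair of signs $(\hat y,y)$ in which $\hat y=1$ with probability $(\rho-\tau)/(1-2\tau)$, and $y$ is obtained by flipping $\hat y$ with probability $\tau$. Then $P(y=1)=\rho$. Define

$$\iota(\hat y,y)=\log\frac{P(y\mid\hat y)}{P(y)},\qquad D=D(\tau)=\mathbb E_P\,\iota=h(\rho)-h(\tau),\qquad v=\operatorname{Var}_P\iota>0.$$

Put $\beta=\log\frac{1-\tau}{\tau}$. For balanced classes, $v=\tau(1-\tau)\beta^2$. Finally, set

$$M=\frac{KN}{l},\qquad \Lambda=\log\frac{K^2}{M},\qquad \Psi=\sqrt{vM\Lambda}.$$

Our asymptotic regime is

$$K\to\infty,\qquad \frac{N}{\log K}\to\infty,\qquad(\rho,\tau)\text{ in a compact subset of }\{0<\tau<\rho\le\tfrac12\}.\tag{1}$$

The positive constants $c,C$ depend only on this compact set and may change from line to line.

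**Theorem 1** *Under (1), the supremum over all observations and algorithms satisfies*

$$-\log\sup p(\tau)=KD+(1+o(1))\Psi.$$

This follows from Theorems 2 and 5 below.

Since $\min(K,N)/2\le M\le\min(K,N)$, condition (1) eventually gives

$$\log K\le\Lambda\le2\log K,\qquad \log K+\sqrt M=o(\Psi),\qquad\Psi=o(M),\qquad\log l=o(N).$$

We use three known facts.

**(F1) Moderate deviations** (Hu et al., 2007). Let $a_1,\dots,a_l$ be uniformly bounded numbers with mean $\bar a$ and variance $\sigma^2$ bounded away from zero. If $z\to\infty$ and $z=o(\sqrt M)$, then

$$\log\mathbb P_H\Big(\sum_{i\in H}(a_i-\bar a)\ge z\sigma\sqrt M\Big)=-(1+o(1))\frac{z^2}{2}.$$

**(F2) Atoms.** A sum of independent Bernoulli variables with total variance $\sigma^2$ has no atom larger than $1/\sigma$. If its mean is an integer, that integer is a mode (Darroch, 1964), and so has mass at least $c/\sigma$ when $\sigma\ge1$. Also, $\mathbb P(\mathrm{Bin}(l,\rho)=\rho l)\ge(8l\rho(1-\rho))^{-1/2}$, which gives $|\Omega|\ge e^{lh(\rho)}/\sqrt{2l}$.

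**(F3) Spectral gap** (Diaconis and Shahshahani, 1987). If $B$ is a uniform $j$-subset of an $m$-set and $i$ is uniform in $B$, then every function $f$ satisfies

$$\operatorname{Var}f(B)\le\frac{j(m-j+1)}{m}\,\mathbb E\operatorname{Var}\big(f(B)\mid B\setminus i\big).$$

In particular, taking the conditional expectation given $B\setminus i$ multiplies the variance by at most $1-1/j$. By iteration, a uniform $j'$-subset $B'$ of $B$ satisfies

$$\operatorname{Var}\mathbb E[f(B)\mid B']\le\frac{j'}{j}\operatorname{Var}f(B).\tag{2}$$

## 3. Application of the Test to Three Examples

### 3.1 Selecting the best feature

Suppose each observation consists of $n$ signs, and write $\xi_j\in\{-1,1\}^l$ for the values of feature $j$ on the sample. The *best-feature rule* predicts with a feature that makes the fewest training errors, breaking ties arbitrarily. It is an empirical risk minimizer over $n$ classifiers.

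**Theorem 2** *Under (1), there are $n=\exp((1+o(1))ND)$ and a law on $\{-1,1\}$ with the following property. If all feature values are drawn independently from this law, then eventually, with probability at least $1-9/K^2$, the best-feature rule has*

$$p(\tau)\ge\exp\big(-KD-(1+o(1))\Psi\big).$$

*Moreover, fix $s\in\{-1,1\}^l$ and $\theta<\rho$, with $\rho-\theta$ bounded away from zero. The conclusion still holds if the rule is changed arbitrarily on training sets where $s$ has error rate at most $\theta$.*

**Remark**

A feature that happens to fit a permuted labeling well is selected on nearly every split, so the different splits repeat the same accident. The term $\Psi$ is the price of a lead large enough to survive the removal of a test set.

**Proof**

Fix $\gamma\in(0,1)$ and set

$$\varepsilon=\frac{\sqrt M}{K}=e^{-\Lambda/2}\ge\frac1K,\qquad d=\lfloor l(\tau-2\varepsilon)\rfloor,\qquad\tau'=\frac dl.$$

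Primes will denote quantities defined with $\tau'$ in place of $\tau$. Thus $KD'=KD+O(\sqrt M)$. Draw the feature values from the first marginal of $P'$, and put

$$t=ND'-(1+\gamma)\Psi,\qquad n=\lfloor K^{-4}\sqrt N\,e^t\rfloor .$$

Then $\log n=(1+o(1))ND$, so $n$ eventually exceeds every fixed power of $l$.

For a feature $\xi$ and $y\in\Omega$, define the score $I_B(\xi,y)=\sum_{i\in B}\iota'(\xi(i),y_i)$. For fixed $y$ and $B$, this is a constant minus $\beta'$ times the number of errors of $\xi$ on $B$. The rule therefore maximizes $I_{H^c}$.

Weighting the law of $\xi_B$ by $e^{I_B}$ gives the product of the conditional laws $P'(\cdot\mid y_i)$. Under this tilted law the errors are independent, with probabilities bounded away from $0$ and $1$. By (F2), for all $y$ and $H$,

$$\mathbb P_\xi\big(I_{H^c}(\xi,y)\ge t\big)\le\frac{C}{\sqrt N}\sum_{k\ge0}e^{-t-k\beta'}\le\frac{1}{nK^3}.\tag{3}$$

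*Counting matches.* Call $(j,y)$ a *match* if $\xi_j$ and $y\in\Omega$ differ in exactly $d$ places, and their four joint frequencies are within $l^{-1/3}$ of $P'$. The score of a match on the whole sample is exactly $lD'$.

Under the tilted law, the number of errors has mean $d$ and the joint frequencies have mean $P'$. By (F2) and Hoeffding's inequality, a match has tilted probability at least $c/\sqrt l$. Its actual probability $\pi$, which does not depend on $(j,y)$, therefore satisfies $\pi\ge ce^{-lD'}/\sqrt l$.

Let $Z=\sum_jZ_j$ be the number of matches, where $Z_j$ counts those involving feature $j$. The $Z_j$ are independent, and

$$Z_j\le\binom ld\le e^{lh(\tau')}\le Cl\,|\Omega|\pi=Cl\,\mathbb EZ_j .$$

Chebyshev's inequality gives $\mathbb P(Z<\mathbb EZ/2)\le Cl/n\le K^{-2}$.

*Removing bad matches.* Say that $H$ *spoils* $(j,y)$ if another feature has score at least $t$ on $H^c$, or if $s$ has error rate at most $\theta$ on $H^c$. The first event has probability at most $K^{-3}$ by (3).

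For uniform $y\in\Omega$, the second event has probability at most $\sqrt{2l}\,e^{-2N(\rho-\theta)^2}\le K^{-3}$. To see this, apply Hoeffding's inequality to independent labels with positive proportion $\rho$, and then condition on $\Omega$.

Call a match *bad* if more than a fraction $\varepsilon$ of the splits spoil it. Neither spoiling event involves $\xi_j$, so the expected number of bad matches is at most

$$2K^{-3}\varepsilon^{-1}\,\mathbb EZ\le2K^{-2}\,\mathbb EZ.$$

By Markov's inequality and the bound on $Z$, with probability at least $1-9/K^2$ there are at least $\mathbb EZ/4$ matches that are not bad. Call these *good*.

*Good matches have small error.* For any match, the numbers $\iota'(\xi_j(i),y_i)$ have mean $D'$ and variance $v+o(1)$. By (F1),

$$\mathbb P_H(I_{H^c}<t)=\mathbb P_H\big(I_H-KD'>(1+\gamma)\Psi\big)\le e^{-((1+\gamma)^2+o(1))\Lambda/2}\le\varepsilon.\tag{4}$$

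For a good match, feature $j$ is therefore selected on all but a fraction $2\varepsilon$ of the splits. Its own average test error is $\tau'$, so $\mathcal T(y)\le\tau'+2\varepsilon\le\tau$.

By (4), two matches with the same $y$ are both bad. Good matches thus give distinct labelings, and

$$p(\tau)\ge\frac{n\pi}{4}\ge cK^{-4}\sqrt{N/l}\;e^{-KD'-(1+\gamma)\Psi}.$$

Since $N/l\ge1/(K+1)$, the right side is $\exp(-KD-(1+\gamma+o(1))\Psi)$. Letting $\gamma$ tend to zero sufficiently slowly completes the proof. □

### 3.2 A prescribed learning curve

We next consider data that do contain a signal. Whatever the learning curve, the single-split exponent can be attained at almost all training set sizes at once.

**Theorem 3** *Fix a rational $\rho\in(0,1/2]$ and a function $r$ from the positive integers to a compact subinterval of $(0,\rho)$. There are two class-conditional distributions and, for each $l$ with $\rho l$ an integer, an algorithm with the following property. Draw $\rho l$ positive and $(1-\rho)l$ negative examples independently. With probability tending to one as $l\to\infty$, the observed error $\hat\tau_N$ and p-value $\hat p_N$ satisfy*

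$$|\hat\tau_N-r(N)|\le2\sqrt{\frac{\log l}{l}},\qquad-\log\hat p_N=(l-N)\,D(r(N))+O\big(\sqrt{K\log K}\big),$$

*simultaneously for all $\log^2l\le N\le l-\log l$, where $K=l-N$. The algorithm's expected error at these sizes is $r(N)+O(e^{-cN})$.*

**Proof**

Given its label, an observation has independent coordinates of two kinds. For each $N$, the coordinate $s_N$ is the label flipped with probability $r(N)$. The remaining coordinates form an infinite sequence of uniform variables on $[0,1]$.

Put $\delta=\sqrt{\log l/l}$ and choose $\theta$ strictly between $\sup r$ and $\rho$. At training size $N$, the algorithm predicts with $s_N$ if its training error is at most $\theta$. Otherwise it applies the rule of Theorem 2 for the level $r(N)-2\delta$, obtaining the required features by thresholding the uniform coordinates. Hoeffding's inequality gives the claim about the expected error.

With probability at least $1-2/l$, the error rate of every $s_N$, $N\le l$, on the whole sample is within $\delta$ of $r(N)$. On this event, Hoeffding's inequality for sampling without replacement shows that $s_N$ is rejected on a fraction at most $e^{-cN}\le\delta$ of the splits. Hence $|\hat\tau_N-r(N)|\le2\delta$.

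Now condition on the coordinates $s_N$, and apply Theorem 2 at each size with $s=s_N$. The failure probabilities sum to at most $\sum_{K\ge\log l}9/K^2=o(1)$. Together with inequality (6) below, this gives

$$KD(r(N)+2\delta)-O(\log K)\le-\log\hat p_N\le KD(r(N)-2\delta)+O\big(\sqrt{K\log K}\big).$$

Finally, $D$ is Lipschitz on the relevant interval and $K\delta\le\sqrt{K\log K}$. □

### 3.3 Linear support vector machines

The support vector machine predicts with the sign of $f(\mathbf x)=\langle w,\mathbf x\rangle+w_0$. It chooses $(w,w_0)$ to minimize $\frac12\|w\|^2+A\sum_j(1-y_jf(\mathbf x_j))_+$, where the sum is over the training set. The value $A=\infty$ gives the hard margin.

**Theorem 4** *Let $\rho=1/2$ and $l=Jb$, where $b$ is even and $J\ge2K$. There are $l$ points in $\mathbb R^l$ on which, for every $A\in[2,\infty]$,*

$$p\big((K-1)/J\big)\ge(2b)^{-J/2}.$$

*In particular, if $0<\tau<1/2$ and $2\lceil K/\tau\rceil$ divides $l$, one can have $p(\tau)\ge(K/l)^{K/\tau}$.*

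**Proof**

Take $J$ mutually orthogonal blocks of $b$ points. Within a block, let $\langle\mathbf x_i,\mathbf x_j\rangle=I(i=j)-1/(b+1)$, which defines a positive definite Gram matrix. Consider labelings that sum to zero in every block. Their proportion in $\Omega$ is at least $2^{-l}\binom{b}{b/2}^J\ge(2b)^{-J/2}$.

Fix such a labeling and a split. Suppose block $a$ contains $k_a$ test points, with label sum $\sigma_a$. Define $\nu$ and $\phi_a$ by

$$\nu\sum_a\frac{b-k_a}{k_a+1}=-(b+1)\sum_a\frac{\sigma_a}{k_a+1},\qquad\phi_a=\frac{\sigma_a+\nu}{k_a+1}.\tag{5}$$

At least $K$ blocks contain no test point, so the coefficient of $\nu$ is at least $bK$. The right side of the first equation has absolute value at most $(b+1)K/2$. Thus $|\nu|\le3/4$ and $|\phi_a|<1$.

Let $a(j)$ be the block of point $j$, and put

$$w=\sum_{j\notin H}(y_j-\phi_{a(j)})\,\mathbf x_j,\qquad w_0=\frac{\nu}{b+1}.$$

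The coefficients in block $a$ sum to $\nu-(b+1)\phi_a$, and by (5) these sums total zero. It follows that $f(\mathbf x_j)=y_j$ at each training point, and that $f=\phi_a$ at each test point in block $a$.

The multipliers $1-y_j\phi_{a(j)}$ lie in $(0,2)$, so the Karush–Kuhn–Tucker conditions hold. The optimal $w$ is unique, and multipliers strictly between $0$ and $A$ determine $w_0$.

If $i$ is the only test point in its block, it receives the value $(y_i+\nu)/2$ and is classified correctly. Hence $\mathcal T(y)\le(K-1)(b-1)/(l-1)\le(K-1)/J$. For the last claim take $J=\lceil K/\tau\rceil$, so that $2b\le l/K$ and $J/2\le K/\tau$. □

### 3.4 Summary and heuristics

1. *Size of the test set.* Under (1), an error $\tau$ guarantees a small significance level $\alpha$ for every algorithm only when $K$ is at least $(1-o(1))\log(1/\alpha)/D(\tau)$. A larger training set does not lower this requirement.

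2. *Size of the training set.* Given only an error curve $r$, the guaranteed exponent is maximized, to leading order, by choosing $N$ to maximize
$$(l-N)\big[h(\rho)-h(r(N))\big].$$
Inequality (6) supplies this guarantee. Theorem 3 shows that it cannot be improved in the range of $N$ covered there.

3. *Adding more data.* The best training size need not stabilize. Take $r(N)=\tau+aN^{-\kappa}$ in Theorem 3, with $a>0$, $0<\kappa<1$ and $\tau+a<\rho$. The quantity above falls short of $lD(\tau)$ by at least $ND(\tau)$. When $N=o(l)$, it falls short by $(1+o(1))(ND(\tau)+a\beta lN^{-\kappa})$. The least shortfall has order $l^{1/(1+\kappa)}$, which dominates the error term $\sqrt{l\log l}$. Within the range of the theorem, the smallest p-value therefore occurs at
$$N=(1+o(1))\big(a\kappa\beta l/D(\tau)\big)^{1/(1+\kappa)}.$$

## 4. A Theoretical Guarantee for the Procedure

### 4.1 The gain from averaging over splits

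**Theorem 5** *For all observations and algorithms, all $N,K\ge1$ and all $0<\tau<\rho$,*

$$p(\tau)\le3(K+1)^{3/2}e^{-KD}.\tag{6}$$

*Under (1), uniformly over observations and algorithms,*

$$p(\tau)\le\exp\big(-KD-(1-o(1))\Psi\big).$$

**Remark**

We show that if (6) is nearly attained, the guesses on different splits are nearly restrictions of one vector. The information that the training labels carry about the test labels is then nearly additive over the test set. This information must have Gaussian fluctuations, and its upper tail forces $p(\tau)$ down.

The proof needs four lemmas. Assume that $\mathcal E=\{y\in\Omega:\mathcal T(y)\le\tau\}$ is nonempty. Let $Y$ be uniform on $\mathcal E$ and independent of all random index sets. The symbol $\mathbb E$ averages over everything, while $\mathbb E_H$ holds $Y$ fixed. Let $\mu$ be the law of independent labels that are positive with probability $\rho$. Define

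$$F(B)=\log\big|\{y\in\mathcal E:y_{B^c}=Y_{B^c}\}\big|,\qquad G(B)=-\log\mu(Y_B)-F(B),$$

and put $\Gamma=\mathbb EG(H)-KD$. For $i\in B$,

$$F(B)-F(B\setminus i)=-\log\mathbb P(Y_i\mid Y_{B^c}),\tag{7}$$

where the conditional probability is evaluated at the realized label.

**Lemma 6** $\ \mathbb E\,e^{G(H)}\le3(K+1)^{3/2}/p(\tau)$.

**Proof**

Fix $H$ and group the elements of $\mathcal E$ by their restrictions to $H^c$. Since $\mu$ is constant on $\Omega$, the expectation equals the total $\mu$-probability of these restrictions divided by $\mu(\mathcal E)$. It is therefore at most

$$\frac{\mathbb P\big(\rho l-K\le\mathrm{Bin}(N,\rho)\le\rho l\big)}{p(\tau)\,\mu(\Omega)}\le\frac{(K+1)\sqrt{8l/N}}{p(\tau)},$$

by (F2). Now use $l/N\le K+1$. □

**Lemma 7** *For $1\le j\le K$, let $B$ be a uniform $j$-subset of $H$ and let $i$ be uniform in $B$. Put $u_j=\mathbb P(Y_i\ne g_i(H)\mid Y_{B^c},B,H,i)$. Then*

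$$\beta\,\mathbb E(\tau-\mathcal T(Y))+2\,\mathbb E(u_j-\tau)^2\le\Gamma/j.$$

*In particular, $\Gamma\ge0$.*

**Proof**

The guess $g_i(H)$ is determined by the conditioning. Hence $h_j=\mathbb Eh(u_j)$ is the average conditional entropy of $Y_i$ given $Y_{B^c}$. It is nondecreasing in $j$, because a larger $B$ reveals fewer labels.

Telescoping (7) gives $\mathbb EF(H)=h_1+\dots+h_K$. Also $-\mathbb E_H\log\mu(Y_H)=Kh(\rho)$. Therefore

$$\Gamma=\sum_{j=1}^K\big(h(\tau)-h_j\big).\tag{8}$$

Since $h''\le-4$, we have $h(u)\le h(\tau)+\beta(u-\tau)-2(u-\tau)^2$ on $[0,1]$. Since $\mathbb Eu_j=\mathbb E\mathcal T(Y)\le\tau$, the left side of the lemma is nonnegative and at most $h(\tau)-h_j$. The terms of (8) are thus nonnegative and nonincreasing, so the $j$th is at most $\Gamma/j$. □

From now on assume (1). For each $Y$ and $i$, let $\hat Y_i$ be a most frequent value of $g_i(H)$ among the test sets containing $i$. Define

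$$R(B)=G(B)-\sum_{i\in B}\iota(\hat Y_i,Y_i).$$

**Lemma 8** *With $i$ uniform in $H$,*

$$\mathbb P\big(g_i(H)\ne\hat Y_i\big)\le C\,\frac{\Gamma}{K},\qquad\mathbb E\operatorname{Var}_HR(H)\le CM\,\frac{\Gamma}{K}.$$

**Proof**

Take $j=\lceil K/2\rceil$ in Lemma 7. Let $g'_i(B)$ be the more likely value of $Y_i$ given $Y_{B^c}$, with ties resolved as $+1$. If $g'_i(B)\ne g_i(H)$, then $u_j\ge1/2$. Lemma 7 and Markov's inequality give

$$\mathbb P\big(g'_i(B)\ne g_i(H)\big)\le C\Gamma/K.\tag{9}$$

Fix $Y$ and $i$, and write $z=I(g_i(H)\ne Y_i)$. The set $H\setminus i$ is a uniform $(K-1)$-subset of the other indices, and $B\setminus i$ is a uniform $(j-1)$-subset of it. Since $j-1\le(K-1)/2$, inequality (2) gives

$$\operatorname{Var}z\le2\,\mathbb E\operatorname{Var}(z\mid B)\le2\,\mathbb P\big(g'_i(B)\ne g_i(H)\big),$$

all conditionally on $Y$ and $i$. The last step uses that $g'_i(B)$ depends only on $B$. An indicator differs from its most frequent value with probability at most twice its variance. Averaging over $Y,i$ and applying (9) proves the first claim.

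For the second claim, (7) gives

$$R(H)-R(H\setminus i)=\log\frac{\mathbb P(Y_i\mid Y_{H^c})}{P(Y_i\mid g_i(H))}+\log\frac{P(Y_i\mid g_i(H))}{P(Y_i\mid\hat Y_i)}.$$

The second summand has absolute value $\beta I(g_i(H)\ne\hat Y_i)$, so its mean square is at most $C\Gamma/K$. With $u=u_K$, the first has conditional mean square

$$u\log^2\frac u\tau+(1-u)\log^2\frac{1-u}{1-\tau}\le\frac{(u-\tau)^2}{\tau(1-\tau)},$$

because $x\log^2x\le(x-1)^2$ for $x\ge0$. Lemma 7 now yields $\mathbb E(R(H)-R(H\setminus i))^2\le C\Gamma/K$.

For each $Y$, fact (F3) gives

$$\operatorname{Var}_HR(H)\le\frac{K(N+1)}{l}\,\mathbb E_{H,i}\big(R(H)-R(H\setminus i)\big)^2.$$

The prefactor is at most $2M$, and averaging over $Y$ finishes the proof. □

**Lemma 9** *Let $\bar G=\mathbb E_HG(H)$. Then $\mathbb P(\bar G<KD-3)\le1/10$. If $\Gamma=o(K)$, the distance between $P$ and the empirical law of the $l$ pairs $(\hat Y_i,Y_i)$ tends to zero in probability.*

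**Proof**

Write $z_i=I(g_i(H)\ne Y_i)$ and $U=\mathbb E_{H,i}[(z_i-\tau)g_i(H)]$. For $|\lambda|\le\tau/2$, let $Q$ be the law on test labels that flips each guess independently with probability $\tau+\lambda g_i(H)$.

Given $H$ and $Y_{H^c}$, the law $Q$ is fixed and $Y_H$ is uniform on $e^{F(H)}$ vectors. Consequently $\mathbb E[e^{F(H)}Q(Y_H)]\le1$. A Taylor expansion in $\lambda$, together with $\mathcal T(Y)\le\tau$, gives

$$\mathbb E_H\log Q(Y_H)\ge-Kh(\tau)+\frac{K\lambda U}{\tau(1-\tau)}-CK\lambda^2 .$$

Apply Jensen's inequality in $H$, use $\mathbb E_HF(H)=Kh(\rho)-\bar G$, and add the bounds for $\lambda$ and $-\lambda$. For $0\le\lambda\le\tau/2$, this yields

$$\mathbb E\exp\big(KD-\bar G+K\lambda|U|\big)\le2e^{CK\lambda^2}.$$

Taking $\lambda=0$ proves the first claim, since $2e^{-3}<1/10$.

A second application of Jensen's inequality gives $K\lambda\,\mathbb E|U|\le\Gamma+\log2+CK\lambda^2$. If $\Gamma=o(K)$, the choice $\lambda=\sqrt{(\Gamma+1)/K}$ shows that $\mathbb E|U|\to0$. Lemma 7 gives $\mathbb E|\mathcal T(Y)-\tau|\to0$. By Lemma 8, we may replace $g_i(H)$ by $\hat Y_i$ in both statements.

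With $\zeta=I(\hat y\ne y)$, the empirical law thus satisfies the following equations, up to errors that tend to zero in probability:

$$\mathbb E(\zeta-\tau)=0,\qquad\mathbb E[(\zeta-\tau)\hat y]=0,\qquad\mathbb Ey=2\rho-1.$$

The first two say that each value of $\hat y$ is flipped with probability $\tau$. The third then determines the law of $\hat y$. With total mass one, these equations form a nonsingular linear system whose solution is $P$. Compactness in (1) makes its inverse uniformly bounded. □

**Proof of Theorem 5**

Put $L=-\log p(\tau)$. Lemma 6 and Jensen's inequality give

$$L\ge KD+\Gamma-\log\big(3(K+1)^{3/2}\big).\tag{10}$$

Since $\Gamma\ge0$, this proves (6).

For the second claim we may assume $L\le KD+\Psi$. Then (10) gives $\Gamma\le2\Psi$ eventually. Put

$$\eta=\Psi/K=e^{-(1-o(1))\Lambda/2}.$$

By Lemmas 8 and 9 and Markov's inequality, at least half of the labelings $Y\in\mathcal E$ have all three of the following properties:

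- $\bar G\ge KD-3$;
- $\operatorname{Var}_HR(H)\le CM\eta$;
- the numbers $a_i=\iota(\hat Y_i,Y_i)$ have variance $v+o(1)$.

Fix such a $Y$ and a number $\gamma\in(0,1/2)$. We have

$$G(H)=\bar G+\sum_{i\in H}(a_i-\bar a)+\big(R(H)-\mathbb E_HR(H)\big).$$

By (F1), the sum is at least $(1-\gamma)\Psi$ with probability

$$e^{-((1-\gamma)^2+o(1))\Lambda/2}.$$

By Chebyshev's inequality, the last term is below $-\gamma\Psi$ with probability at most $CM\eta/(\gamma\Psi)^2$. This is eventually at most $\eta$, which is negligible compared with the previous probability. Therefore, eventually,

$$\mathbb P_H\big(G(H)\ge KD-3+(1-2\gamma)\Psi\big)\ge e^{-\Lambda/2}\ge\frac1K .$$

Averaging over $Y$ gives

$$\mathbb Ee^{G(H)}\ge\frac1{2K}\exp\big(KD-3+(1-2\gamma)\Psi\big).$$

Lemma 6 now implies $L\ge KD+(1-2\gamma)\Psi-O(\log K)$. Since $\log K=o(\Psi)$ and $\gamma$ is arbitrary, the theorem follows. □

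### 4.2 A condition under which the size of the test set does not matter

Call an algorithm *monotone* if an example that it classifies correctly remains correctly classified after being added to the training set.

Empirical risk minimizers and soft-margin support vector machines are monotone. Indeed, adding the two optimality inequalities shows that including an example cannot increase its loss. Kearns and Ron (1999) use this property of empirical risk minimizers to compare training and leave-one-out errors.

**Proposition 10** *Suppose a monotone algorithm chooses from a class that induces $S$ labelings of the observations. For every $1\le K<l$ and $0<\tau<\rho$,*

$$p(\tau)\le\sqrt{2l}\;S\,e^{-lD}.$$

**Proof**

Let $T=H^c\cup\{i\}$, with $i$ uniform in $H$. Then $T$ is a uniform $(N+1)$-set and $i$ is uniform in $T$. By monotonicity, the classifier trained on $Y_T$ has expected training error at most $\tau$.

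The labeling produced by this classifier has entropy at most $\log S$. By subadditivity and concavity, its error indicators on $T$ have average joint entropy at most $(N+1)h(\tau)$. Together they determine $Y_T$.

By the proof of Lemma 7, the average conditional entropy of the remaining labels is $h_1+\dots+h_{K-1}\le(K-1)h(\tau)$. Hence $\log|\mathcal E|\le\log S+lh(\tau)$. The lower bound on $|\Omega|$ in (F2) completes the proof. □

### 4.3 Comments on the theoretical results

By Sauer's lemma and Proposition 10, a monotone algorithm over a class of VC dimension $o(l)$ has exponent at least $(1-o(1))lD$, even when $K=1$. For $K=o(l)$, the example in Theorem 4 therefore needs dimension proportional to $l$. The proposition also shows that the number of features in Theorem 2 is optimal up to a factor $e^{o(N)}$.

Our bounds describe the worst case. A particular data set can give a much smaller p-value, so they do not replace carrying out the permutations. The second-order term is asymptotic, and we have proved it for the average over all splits rather than for a Monte Carlo sample of them.

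## 5. Conclusion and Open Problems

Under (1), the guaranteed significance of an error averaged over all splits is governed by the number of test examples in one split. Averaging adds $(1+o(1))\Psi$ to the exponent, and no larger gain holds for all algorithms. Several questions remain.

1. *Support vector machines.* For balanced classes, dimension $l$ and the sizes covered by Theorem 4, the worst-case exponent lies between orders $K$ and $K\log(l/K)$. We have not closed this gap.

2. *Number of splits.* How many randomly chosen splits are needed to obtain the full gain $\Psi$?

3. *Stratification.* Experiments often fix the number of training examples from each class. The test set then depends on the labels, and the proof of Theorem 5 does not apply as written.

4. *Small test sets.* Inequality (6) holds for every $K$, but Theorem 1 does not give the exact worst case for a fixed size such as $K=10$.
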